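# Worst-Case Breaking Points with a Binary Budget: PSPACE-Complete for One Disturbance Transition, EXPTIME-Complete for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case transient breaking point of a strategy in a stochastic game is the least number of decisions per run that an adversary needs to override to violate a probabilistic safety or reachability objective. Grover et al. introduced this measure. They stated PSPACE upper bounds, without lower bounds, for evaluating a given strategy and for synthesizing the most resilient one. We determine the complexity of both threshold problems for every positive number of disturbance transitions, with the budget and the probabilities written in binary. With one disturbance transition, both problems are PSPACE-complete. With two or more, both are EXPTIME-complete. Hardness holds for evaluating a pure memoryless strategy in a game, and for synthesis even in Markov decision processes. Thus the PSPACE bound is optimal for one disturbance transition, and it fails for two unless PSPACE = EXPTIME.

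## 1 Introduction and Motivation

A controller that meets its specification in a model may stop meeting it when an actuator ignores its commands. Grover et al. [5] measure this fragility in stochastic games. An adversary may replace a decision of the controller by a *disturbance*, and the *worst-case transient breaking point* is the least budget of disturbances per run with which it can violate the specification. This number can be exponential in the size of the game. The algorithms of [5] solve one linear or quadratic program per unit of budget, and we ask how far they can be improved.

**Few Points of Failure.** The model of [5] distinguishes how often faults occur from where they can occur. A large system may have a single unreliable component that is used many times. This looks like an easy case. If only $r$ states can be disturbed, the effect of one more disturbance is a map $F:[0,1]^r\to[0,1]^r$ that is monotone and does not increase distances in the maximum norm. For a fixed memoryless strategy, it is also convex. For $r=1$ we are therefore following an increasing sequence of numbers under a convex map.

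We show that even this case is PSPACE-complete. A second disturbance transition makes the problem as hard as it is without any restriction.

| Disturbance transitions | Strategy evaluation | Synthesis in MDPs | Synthesis in games |
|---|---|---|---|
| One | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| Two or more | EXPTIME-complete | EXPTIME-complete | EXPTIME-complete |

*Table 1: Comparing the worst-case transient breaking point with a binary budget. Every entry holds for safety and for reachability.*

**The Earlier Upper Bound.** Sections 5.1 and 5.2 of [5] state PSPACE membership for arbitrary games, on the grounds that each iteration only needs the solution of the previous one. That solution can have exponentially many bits: for $F(x)=(1+x)/2$ we get $F^k(0)=1-2^{-k}$. We recover the bound for one disturbable state by a different algorithm. For two, it would imply PSPACE = EXPTIME. The bounds of [5] for unary budgets are unaffected.

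**Summary of Our Contribution:**

- We decide both problems exactly in polynomial space when one state can be disturbed (Theorem 1).
- We show that one or two disturbance transitions can run a class of exponentially long programs without numerical error (Lemma 3).
- We use these programs to prove PSPACE-hardness for one disturbance transition (Theorem 2) and EXPTIME-hardness for two (Theorem 3).

**Related Work.** Resilience to intermittent disturbances was first studied in non-stochastic games [4, 10], where finite resilience is bounded by the number of states.

Evaluating a strategy is a cost-bounded reachability problem in which disturbances cost one. Ummels and Baier [12] solve such problems in exponential time. Haase and Kiefer [6] prove PSPACE-hardness for a single cost bound, and EXPTIME-completeness for Boolean combinations of bounds. Their reductions put binary costs on an unbounded number of transitions. Balaji et al. [1] prove that deciding optimality of an action in a finite-horizon MDP is EXPTIME-complete. There, every transition consumes budget. Our lower bounds need only one or two transitions that consume it. Varonka and Watanabe [13] also study Bellman operators in low dimension, but their question is the decidability of reaching a given vector.

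We borrow several ideas. Evaluating a quantified formula by weak feedback, and erasing intermediate results, is due to Kawamura [9]. We adapt this to convex maps. Approximating a convex curve by repeated folding appears in [2, 14], and [1] uses a common offset to eliminate subtraction. Encoding a circuit as a superincreasing knapsack is due to Karloff and Ruzzo [8].

## 2 Preliminaries

**Definition 1** ([5]). A *stochastic game with disturbances* (SGD) is a finite turn-based stochastic game with states $S=S_1\uplus S_2$, initial state $s_0$, and additional *disturbance actions* at some Player 1 states. If disturbance $d$ is used at $s$, it overrides Player 1's action and the successor is drawn from a distribution $T^D(s,d)$.

We call $(s,d)$ a *disturbance transition* and $s$ a *disturbable state*. The *adversary* controls Player 2 and the disturbances. If $S_2=\emptyset$, we speak of a Markov decision process (MDP) with disturbances. Strategies may be randomized and may depend on the history, which records past disturbances. All numbers in the input are rationals written in binary.

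**Specifications.** An objective is either $\mathbb P(\square\neg B)>p$ or $\mathbb P(\lozenge G)>p$, where $B$ and $G$ consist of sinks. A run *fails* if it visits $B$ or, respectively, never visits $G$. Put $\theta=1-p$.

**Breaking Points.** The worst-case transient breaking point $\mathcal B^T(\pi)$ of a Player 1 strategy $\pi$ is the least $k$ for which the adversary can achieve failure probability at least $\theta$ while almost surely disturbing at most $k$ times. If there is no such $k$, it is larger than every integer. Given an SGD, an objective and $k$ in binary, we consider two problems.

- **Evaluation:** is $\mathcal B^T(\pi)\le k$ for a given pure memoryless $\pi$?
- **Synthesis:** is $\mathcal B^T(\pi)\le k$ for every $\pi$?

These are the complements of the problems of [5] with threshold $(k+1,0)$. Evaluation is a special case of synthesis, obtained by deleting the actions that $\pi$ does not use.

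**Unfolding.** The unfolded game [5, Section 3.3] stores the remaining budget in the state and lets Player 2 decide whether to override each action. Let $v_k(s)$ be its optimal failure probability from $s$ with budget $k$. Finite turn-based reachability games have pure memoryless strategies that are optimal from all states [3]. Hence, as in [5, Section 5.2],

$$\mathcal B^T(\pi)\le k\text{ for all }\pi\iff v_k(s_0)\ge\theta. \tag{1}$$

It does not matter whether the adversary sees the action it overrides. The effect of a disturbance is independent of that action, so both orders of play give the same Bellman equations.

## 3 Computing the Breaking Point

Let $s_1,\dots,s_r$ be the disturbable states. For $x\in[0,1]^r$, replace the disturbances at $s_i$ by an option for the adversary to end the play with failure probability $x_i$. Let $\mathrm{val}_s(x)$ be the value of this ordinary stochastic game at $s$. The *transfer map* $F$ has coordinates

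$$F_i(x)=\max_d\sum_s T^D(s_i,d)(s)\,\mathrm{val}_s(x).$$

**Lemma 1.** *For all $s$ and $k$, we have $v_k(s)=\mathrm{val}_s(F^k(0))$.*

Direct iteration gives an exponential-time algorithm, as in [5, 12]. For $r=1$ we can do better. A composition of two monotone piecewise affine maps of an interval has at most as many corners as the two maps together. We can therefore compute the whole graph of $F^k$ by repeated squaring, recomputing its bits when they are needed.

**Theorem 1.** *Evaluation and synthesis are in EXPTIME. For SGDs with one disturbable state, they are in PSPACE.*

The appendices contain the proofs of all our results.

## 4 From Programs to SGDs

Both lower bounds use the following programs, which act on points $(m,u)\in\mathbb R^2$.

**Definition 2.** An *$\eta$-move* is a rational affine map

$$(m,u)\mapsto(\alpha m+\lambda u+\beta,\ \kappa u+\beta')$$

with $|\alpha-1|\le\eta$ and $|\beta|,|\beta'|\le1$, such that either $\kappa=1$ and $|\lambda|\le\eta$, or $|\kappa|+|\lambda|\le5/8$. An *instruction* is a pair of $\eta$-moves, and an *$\eta$-program* is a sequence of instructions. The program is *scalar* if all its moves have $\lambda=\beta'=0$.

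A point $(m',u')$ *dominates* $(m,u)$ if $m'-m\ge|u'-u|$. An instruction applies both moves to the current point and continues from the image that dominates the other. A run is *legal* if such an image exists at every step and all visited points lie in $[-1,1]^2$. A single move counts as an instruction with two equal moves. A Boolean circuit *lists* a program if it maps $t$ to the coefficients of instruction $t$, counting from zero.

### 4.1 Reading a Clock

The large-scale part of $F^t(0)$ will serve as a clock from which the game reads $t$. A game with only one player making choices must do this using convex functions alone.

A *gadget* is a finite MDP that terminates almost surely under every strategy and whose terminal states are labelled by affine functions of real variables $z,w$. Its *value* at $(z,w)$ is the maximal expected label. The next lemma adds the outputs of an arbitrary circuit, with small weights, to the tangents of a parabola.

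**Lemma 2.** *Let $C$ be a Boolean circuit with $n\ge1$ inputs and outputs $C_j$, and let $N=2^n$. One can compute in polynomial time a rational $\varepsilon(C)\in(0,1]$ with the following property. Given rationals $c_j$ with $\sum_j|c_j|\le\varepsilon(C)$, one can construct in polynomial time a gadget with value*

$$2tz-t^2+\sum_jc_jC_j(t)$$

*whenever $t\in\{0,\dots,N-1\}$ and $|z-t|\le1/4$. Its labels depend only on $z$ and have coefficients of absolute value at most $2N^2$.*

### 4.2 Running a Program

We store the current point of the program as a small displacement from the clock. Each additional unit of budget then executes one instruction.

**Lemma 3.** *From $K\ge1$ in binary, one can compute in polynomial time a rational $\eta(K)\in(0,1/8]$ with the following property. Suppose a given circuit lists an $\eta(K)$-program of length $K$ whose run from $(0,0)$ is legal and ends at $(m_K,u_K)$. For either sign $\iota\in\{1,-1\}$, one can construct in polynomial time an SGD and $\theta\in(0,1)$ such that:*

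1. *$v_K(s_0)-\theta$ has the sign of $\iota m_K$, for both safety and reachability.*
2. *There are two disturbance transitions, or one if the program is scalar. They are deterministic.*
3. *If $\iota=1$, every Player 1 state has one action. If $\iota=-1$, then $S_2=\emptyset$.*

## 5 One Disturbance Transition

An *elementary map with coefficient $c$* sends $(m,u)$ to one of

$$(m+c,\,u),\qquad(m,\,u+c),\qquad(m+cu,\,u).$$

We want to select an elementary map according to the truth value of a quantified Boolean formula. The difficulty is that a convex test changes the slope, by an amount that depends on the outcome. We therefore test all four possible truth values of the two subformulas. Exactly one test succeeds, so the total change of slope is known and can be undone.

For $0<\eta\le1/8$, put $\Delta_n=(\eta/8)^{n+1}$. Let $K_0=1$ and $K_n=16K_{n-1}+5$. Write $[\Psi]\in\{0,1\}$ for the truth value of $\Psi$.

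**Lemma 4.** *Let $\Psi$ be a closed prenex formula with $n$ quantifiers. Let $\Gamma_0,\Gamma_1$ be elementary maps whose coefficients have absolute value at most $\Delta_n$. There is an $\eta$-program of length $K_n$ whose run from any $(m,u)\in[-4\Delta_n,4\Delta_n]^2$ is legal and ends at $\Gamma_{[\Psi]}(m,u)$. Instruction $t$ is computable in polynomial time from $\Psi,\eta,\Gamma_0,\Gamma_1,t$. The program is scalar if both maps are translations of $m$.*

Taking $\Gamma_0$ and $\Gamma_1$ to be opposite translations gives our first lower bound.

**Theorem 2.** *With a binary budget, evaluation and synthesis are PSPACE-complete for SGDs with one disturbable state. Hardness holds with a single deterministic disturbance transition, for safety and for reachability. For synthesis it holds even if $S_2=\emptyset$.*

## 6 Two Disturbance Transitions

A second coordinate allows the *fold*

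$$(m,u)\mapsto(m+a|u|,\ b|u|),\qquad a\ge b\ge0,\quad a+b\le5/8.$$

This is the instruction with moves $(m,u)\mapsto(m\pm au,\pm bu)$. Since $a\ge b$, one image always dominates the other.

### 6.1 Evaluating a Circuit by Folding

Fix a language in EXPTIME and an input $I$. The standard tableau construction [11] gives a NAND circuit with gates $1,\dots,R$, where $2^{|I|}\le R\le2^{\mathrm{poly}(|I|)}$. Each gate has zero or two earlier predecessors, possibly equal, which are computable in polynomial time. A gate has value 0 exactly when it has two predecessors of value 1. Gate $R$ has value 0 exactly when $I$ is accepted. Add one wire from $R$ to a dummy gate $R+1$.

Let $L$ be an integer with $5\le L\le R$, and put $W_j=2^{-Lj}$. For $j\le R$, let $f_j$ be the sum of $W_i$ over the wires $j\to i$, counted with multiplicity. Define

$$y_{2j-1}=2W_j+f_j,\qquad y_{2j}=W_j,$$

$$d_0=\sum_{j=1}^Rf_j-\frac12\sum_{i=1}^{2R}y_i,\qquad d_i=|d_{i-1}|-\frac{y_i}2.$$

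This recurrence solves a superincreasing knapsack, and $d_{2R}=0$ exactly when $I$ is accepted.

Every fold also changes $m$. We arrange these changes so that $m$ records $-d_i^2$. Put

$$\bar y_{2j-1}=\rho_{2j-1}=2W_j,\qquad \bar y_{2j}=W_j,\qquad\rho_{2j-2}=8W_j,$$

where the last definition includes $j=R+1$. Two translations first take $(0,0)$ to $(-d_0^2,\rho_0d_0)$. For $i=1,\dots,2R$, we then perform four operations:

1. Fold with $a=\bar y_i/\rho_{i-1}$ and $b=\rho_i/\rho_{i-1}$.
2. Add $u\,(y_i-\bar y_i)/\rho_i$ to $m$.
3. Subtract $\rho_iy_i/2$ from $u$.
4. Subtract $y_i^2/4$ from $m$.

Finally we add $g=W_{R+1}^2/8$ to $m$. There are $J=8R+3$ operations. Put $\xi=2W_1$.

**Lemma 5.** *Each operation is a fold or an elementary map whose coefficient has absolute value at most $\xi$. All visited points lie in $[-\xi,\xi]^2$. At the end, $m=g$ if $I$ is accepted and $m\le-g$ otherwise.*

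### 6.2 Shortening the Coefficients

The elementary maps above have exponentially long coefficients, so a small circuit cannot list them. Using the Chinese remainder theorem, we approximate each coefficient by a sum of exponentially many short fractions. Whether a given fraction occurs in the sum is decidable in polynomial space. Lemma 4 therefore lets the program add exactly the required fractions.

**Theorem 3.** *With a binary budget, evaluation and synthesis are EXPTIME-complete for SGDs with any fixed number $r\ge2$ of disturbance transitions, and for unrestricted SGDs. Hardness holds with deterministic disturbance transitions, for safety and for reachability. For synthesis it holds even if $S_2=\emptyset$.*

## 7 Conclusions and Future Work

For exact worst-case transient breaking points with binary budgets, one disturbance transition gives PSPACE-completeness and two give EXPTIME-completeness. By the time hierarchy theorem, there is unconditionally no polynomial-time algorithm for two. Our reductions use very small differences between probabilities, and they do not address approximation or the expected and frequency semantics. It would be useful to identify structural restrictions under which a single point of failure can be analyzed exactly in polynomial time.

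## A Computing the Breaking Point (Section 3)

**Proof of Lemma 1.** Ending the play with failure probability zero does not help the adversary, so $v_0=\mathrm{val}(0)$. With budget $k+1$, a disturbance leaves the top layer of the unfolded game permanently. Since $B$ and $G$ consist of sinks, we may replace the states of the next layer by their values $v_k$. By induction, the best disturbance at $s_i$ is worth $F_i(F^k(0))$. Hence $v_{k+1}=\mathrm{val}(F^{k+1}(0))$. ∎

**Proof of Theorem 1.** Under a fixed pair of pure memoryless strategies, the failure probabilities are nondecreasing affine functions of $x$. Their coefficients are absorption probabilities with a common denominator of polynomial bit length. Thus each $\mathrm{val}_s$ and $F_i$ is continuous and nondecreasing. At every point it agrees with one of exponentially many affine functions of polynomial bit length. It can be evaluated by enumerating strategy pairs.

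*The general case.* Each application of $F$ adds polynomially many bits to a common denominator. So $F^k(0)$ is computable in exponential time, and we apply Lemma 1 and (1).

*One disturbable state.* A *table* for a continuous nondecreasing piecewise affine map $h:[0,1]\to[0,1]$ is a list of pairs $(x,h(x))$ that includes both endpoints and all corners. We allow repeated entries and unreduced fractions.

Every corner of $F$ or $\mathrm{val}_{s_0}$ is a crossing point of two of the affine functions above, so it has polynomial bit length. Enumerating all fractions of that length produces tables for both maps in polynomial space.

Given tables for $h$ and $h'$, we form a table for $h'\circ h$ as follows.

- For each entry $(x,h(x))$, output $(x,h'(h(x)))$, interpolating between the nearest entries of $h'$.
- For each entry $(y,h'(y))$, look for consecutive abscissas $x<x'$ in the table of $h$ with $h(x)<y<h(x')$. By monotonicity there is at most one such interval. If it exists, output $(x'',h'(y))$, where $x''$ is the unique preimage of $y$.

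Between consecutive abscissas of the output, $h$ is affine and takes values in one affine piece of $h'$. So the output is a table for $h'\circ h$.

The output has at most as many entries as the two inputs together. Each entry results from a constant number of arithmetic operations, so the maximal bit length grows by at most a constant factor. The construction takes logarithmic space in the size of the tables.

Repeated squaring gives a table for $\mathrm{val}_{s_0}\circ F^k$ through a chain of $O(\log(k+2))$ compositions. All tables in the chain have at most exponential size, so each stage takes polynomial space. We recompute bits of earlier tables on demand. The recursion has polynomial depth, so the total space is polynomial. Finally, we compare the entry at 0 with $\theta$. ∎

## B From Programs to SGDs (Section 4)

### B.1 Reading a Clock

**Proof of Lemma 2.** Put $N_j=N/2^j$ and

$$d_0=z-\frac{N-1}2,\qquad d_{j+1}=|d_j|-\frac{N_j}4,\qquad Q_j=z^2-d_j^2.$$

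At $z=t$, induction shows that for $j<n$ the number $d_j$ is an odd multiple of $1/2$ with $|d_j|\le(N_j-1)/2$. It also gives $d_n=0$.

Consequently, if $|z-t|\le1/4$, then $|d_j|\ge1/4$ for $j<n$, and the sign of $d_j$ depends only on $t$. These signs determine $t$ in polynomial time by back-substitution. Moreover $d_n=\pm(z-t)$, so $Q_n=2tz-t^2$.

*The parabola.* For $|c|\le N_j$, let $V_j^\pm(c)=Q_j+N_j(c\pm d_j)$. From $Q_{j+1}=Q_j+N_j|d_j|/2-N_j^2/16$ we obtain

$$V_{j+1}^+(c)=\max_\pm V_j^\pm\Big(\frac c2-\frac{3N_j}{16}\Big),\qquad V_{j+1}^-(c)=\frac12\sum_\pm V_j^\pm\Big(\frac c2+\frac{N_j}{16}\Big).$$

At each level we create states for both signs and for the two extreme values of $c$. Other values of $c$ are lotteries over these. Each level thus needs a constant number of new states. The four functions at level 0 are affine, with coefficients bounded by $2N^2$. They are our only labels.

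Call $h$ *available* if we have a state with value $Q_n+h$ on all intervals $|z-t|\le1/4$. A maximum or convex combination of available functions becomes available by adding one state.

Let $H_j=\max_\pm V_j^\pm(-N_j/8)$. Then $Q_{j+1}=(Q_j+H_j)/2$. So $Q_n$ is a convex combination of $Q_j,H_j,\dots,H_{n-1}$ in which $Q_j$ has weight $1/N_j$. Replacing $Q_j$ by $V_j^\pm(c)$ makes $c\pm d_j$ available for $|c|\le N_j$ and $0\le j\le n$. In particular, constants in $[-1,1]$ are available, and available functions can be scaled down.

*The circuit.* For $j<n$ and $c\in\{0,1/4\}$, the function

$$\min(\pm d_j,0)+c=\tfrac12(2c\pm d_j)+\tfrac12(-N_j/4-d_{j+1})$$

is available. Since $|d_j|\ge1/4$,

$$\tfrac14[d_j>0]=\max\big(\min(d_j,0)+\tfrac14,\ \min(-d_j,0)\big).$$

So this function is available, and symmetrically so is $\frac14[d_j<0]$.

Suppose $X,Y$ are Boolean and $\lambda X,\lambda Y$ are available, where $0<\lambda\le1$. Then so are

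$$\lambda(X\vee Y)=\max(\lambda X,\lambda Y),\qquad \tfrac\lambda3(X\wedge Y)=\max\Big(0,\frac{\lambda X+\lambda Y-\lambda}3\Big).$$

Compose $C$ with a circuit that recovers $t$ from the signs, and push negations to the inputs. We obtain a positive $\lambda$ of polynomial bit length for which all $\lambda C_j$ and $\lambda(1-C_j)$ are available. Averaging the latter with $-\lambda$ gives $-\lambda C_j/2$.

Set $\varepsilon(C)=\lambda/2$. Then $\sum_jc_jC_j$ is a convex combination of $0$ and the functions $\pm\lambda C_j/2$, so it is available. ∎

### B.2 Running a Program

**Proof of Lemma 3.** All constants hidden in $O(\cdot)$ are absolute.

*Step 1: Parameters.* Let $N\ge2$ be the least power of two with $N\ge K$. Apply Lemma 2 to a circuit $C$ that outputs the bits of $1,t,\dots,t^4$, and put $\varepsilon=\varepsilon(C)/(10N^4)$. We then have a gadget for

$$2tz-t^2+q(t) \tag{2}$$

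for every rational polynomial $q$ of degree at most 4 with coefficients bounded by $2\varepsilon$. For a sufficiently large absolute integer $c_0$, put

$$\nu=\frac{\varepsilon}{c_0K^4},\qquad\eta(K)=\nu^3,\qquad\gamma=\frac1{16K}.$$

These numbers depend only on $K$.

*Step 2: The clock.* Let $c=(2+\iota)/3$ and define

$$P(t)=t-\nu t^2+c\nu^2t^3,\qquad A(t)=1-2\nu+3c\nu^2+2\iota\nu^2t,$$

$$\ell(z)=(1-2\nu+3c\nu^2)z+1-\nu+c\nu^2.$$

On $[0,K]$ we have $|P(t)-t|\le1/8$, and the derivative $P'$ is decreasing with values in $[1/2,1]$. Expanding and using $3c-2=\iota$ gives

$$P'(t+1)-A(t)P'(t)=O(\nu^3K^3), \tag{3}$$

$$P(t+1)-A(t)P(t)=1-\nu+c\nu^2+\iota\nu^2\big(b(t)-t^2\big).$$

Here $b$ is a polynomial of degree at most 4 whose coefficients are $O(\nu)$, and hence bounded by $\varepsilon$. With $\zeta=z-P(t)$ and $\tilde Q=2tz-t^2+b(t)$, the second identity becomes

$$\ell(z)+\iota\nu^2\tilde Q=P(t+1)+A(t)\zeta. \tag{4}$$

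*Step 3: The encoding.* Put $D(t)=1-t/(4K)$, which lies in $[3/4,1]$. For a number $0<\mu\le\nu$ chosen in Step 4, encode the point $(m,u)$ at time $t$ by

$$x_\pm=\nu P(t)+\iota\nu^3\mu P'(t)\big(m\pm D(t)u\big). \tag{5}$$

Define the gadget variables by $x_\pm=\nu(z\pm\iota\nu^2w)$. At an encoded point,

$$\zeta=\iota\nu^2\mu P'(t)m,\qquad w=\mu P'(t)D(t)u.$$

For $(m,u)\in[-1,1]^2$, this gives $|z-t|\le1/4$.

Fix one of the two moves of instruction $t$, with image $(m',u')$, and fix a sign $\pm$. Let $h=a_1\zeta+a_2w+a_3\mu$, where

$$a_1=\iota\,\frac{\alpha P'(t+1)-A(t)P'(t)}{\nu^2P'(t)},\qquad a_2=\frac{P'(t+1)\big(\lambda\pm D(t+1)\kappa\big)}{P'(t)D(t)},$$

$$a_3=P'(t+1)\big(\beta\pm D(t+1)\beta'\big).$$

Substitution in (4) yields

$$\nu\big(\ell(z)+\iota\nu^2(\tilde Q+h)\big)=\nu P(t+1)+\iota\nu^3\mu P'(t+1)\big(m'\pm D(t+1)u'\big). \tag{6}$$

By (3), $a_1=O(\nu K^3)$. Also $|a_3|\le2$. In the two cases of Definition 2, $|a_2|$ is at most $(\eta+D(t+1))/D(t)$ or $5/6$, respectively. Both are at most $1-2\gamma$.

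Consider the seven functions

$$h_0=0,\qquad h_{1,2}=\pm\varepsilon\zeta,\qquad h_{3,4}=\pm(1-\gamma)w,\qquad h_{5,6}=\pm\mu/\nu.$$

At encoded points, $|h_i|\le\mu/\nu$. Each $\tilde Q+h_i$ has a gadget: take a copy of (2) with $q=b$ or $q=b\mp\varepsilon P$, and add the remaining affine function to all its labels. Furthermore,

$$\frac{|a_1|}\varepsilon+\frac{|a_2|}{1-\gamma}+\nu|a_3|\le O\Big(\frac1{c_0K}\Big)+1-\gamma<1.$$

Thus $h$ is a convex combination of the $h_i$ with positive weight on $h_0$. Clear denominators and subtract one from the numerator of that weight. This gives nonnegative integers $n_i(t)$ with

$$h=\frac{\sum_in_i(t)h_i}{1+\sum_in_i(t)}. \tag{7}$$

They are computable in polynomial time and do not depend on $\mu$.

*Step 4: Exact division.* Let $C'$ output the $E$ bits $n_{i,l}(t)$, $0\le l<E$, of each of these integers, together with their complements. We use one circuit for both moves and both signs. Put

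$$\varepsilon'=\frac{\varepsilon(C')}2,\qquad Z=7(2^E-1),\qquad\rho=\frac1{Z+1},\qquad\mu=\frac{\nu\rho\varepsilon'}2.$$

For each output $Y(t)$ of $C'$, there is a gadget for $\tilde Q-\varepsilon'Y(t)$. It averages (2) for $q=2b$ with the gadget for $2tz-t^2-2\varepsilon'Y(t)$.

For each move and sign, create a state $X$ that selects $(i,l)$ with probability $2^l/Z$. The player then chooses between two lotteries:

$$(1-\rho)\,\langle\tilde Q+h_i\rangle+\rho\,\langle\tilde Q-\varepsilon'(1-n_{i,l})\rangle,\qquad(1-\rho)\,X+\rho\,\langle\tilde Q-\varepsilon'n_{i,l}\rangle.$$

Here $\langle\cdot\rangle$ denotes the corresponding gadget. The play returns to $X$ with probability at most $1-\rho$. So it terminates almost surely, and the Bellman equations have a unique solution.

We check that assigning $\tilde Q+h$ to $X$ solves them. Since $|h-h_i|\le2\mu/\nu=\rho\varepsilon'$, the better lottery has value $\tilde Q+(1-\rho)h_i$ when $n_{i,l}=1$. Otherwise it has value $\tilde Q+(1-\rho)h$. The equation at $X$ therefore reads

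$$h=\frac{\sum_in_ih_i+\big(Z-\sum_in_i\big)h}{Z+1},$$

which is (7).

For each sign, add a root $r_\pm$ that chooses between the states $X$ of the two moves. A dominating image maximizes $m'\pm D(t+1)u'$ for both signs. By (6), applying $e\mapsto\nu(\ell(z)+\iota\nu^2e)$ to the values of the two roots therefore gives the encoding of the next point of the run.

*Step 5: The SGD.* Every label has the form $e=az+a'w+a''$, with $|a|,|a''|\le2N^2+1$ and $|a'|\le1-\gamma$. Hence

$$\nu\big(\ell(z)+\iota\nu^2e\big)=\frac{e_1+a'}2\,x_++\frac{e_1-a'}2\,x_-+e_0,$$

where $e_1=1-2\nu+O(\nu^2K^2)$ and $e_0=\nu+O(\nu^2K^2)$. By the choice of $\nu$, we have $e_1\ge1-3\nu\ge|a'|$, $e_0\ge0$ and $e_0+e_1\le1$. So the three coefficients are nonnegative and sum to at most one.

Replace this terminal by a lottery that moves to new states $s_+$, $s_-$ and a sink $B$ with these three probabilities. It moves to a sink $G$ with the remaining probability.

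Give all choice states to Player 2 if $\iota=1$ and to Player 1 if $\iota=-1$. In either case, the owner's goal is to maximize the original label. All other states belong to Player 1 and have one action. At $s_\pm$ that action leads to $G$, and a single disturbance leads to $r_\pm$. The initial state moves to $s_+$ and $s_-$ with equal probability.

With a finite budget, the play almost surely ends in $B$ or $G$, so the two objectives agree. We have $\mathrm{val}_{s_\pm}(x)=x_\pm$. By Step 4, $F$ maps the encoding of the run at time $t<K$ to its encoding at time $t+1$. The initial encoding is $(0,0)$. Lemma 1 and (5) give

$$v_K(s_0)=\nu P(K)+\iota\nu^3\mu P'(K)m_K.$$

Take $\theta=\nu P(K)$.

If the program is scalar, then $u=0$ and $x_+=x_-$ throughout. We may then redirect all transitions into $s_-$ to $s_+$ and delete $s_-$.

The construction uses polynomially many gadgets, and all its numbers have polynomial bit length. ∎

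## C One Disturbance Transition (Section 5)

**Proof of Lemma 4.** We use induction on $n$. For $n=0$, evaluate $\Psi$ and output the move $\Gamma_{[\Psi]}$.

For $n\ge1$, expand the first quantifier as $\Psi=\Psi_0\star\Psi_1$, where $\star$ is $\wedge$ or $\vee$. Let

$$\Lambda(m,u)=\big((1+\eta)m+2\Delta_n,\ u\big).$$

The program has one round for each $(i,j)\in\{0,1\}^2$:

1. Subtract $\Delta_{n-1}$ from $m$ if $[\Psi_0]\ne i$.
2. Subtract $\Delta_{n-1}$ from $m$ if $[\Psi_1]\ne j$.
3. Execute the instruction with moves $\mathrm{id}$ and $\Lambda\circ\Gamma_{i\star j}$.
4. Add $\Delta_{n-1}$ to $m$ if $[\Psi_1]\ne j$.
5. Add $\Delta_{n-1}$ to $m$ if $[\Psi_0]\ne i$.

Lines 1, 2, 4 and 5 use the induction hypothesis. After the four rounds, the program executes $\Lambda^{-1}$. All these moves are $\eta$-moves, and the length is $4(4K_{n-1}+1)+1=K_n$.

We claim that the round with $(i,j)=([\Psi_0],[\Psi_1])$ applies $\Lambda\circ\Gamma_{[\Psi]}$ and that the other rounds have no net effect. We prove this round by round.

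Before a round, the current point is either the starting point or its image under $\Lambda\circ\Gamma_{[\Psi]}$. Its coordinates are therefore bounded by

$$\tfrac98\cdot5\Delta_n+2\Delta_n\le8\Delta_n=\eta\Delta_{n-1}.$$

Lines 1 and 2 keep the point within the domain of the induction hypothesis.

Let $(m,u)$ be the point at line 3, and let $(m+e,u+e')$ be its image under the second move. An elementary map changes only one coordinate, here by at most $\Delta_n$. Hence

$$|e-(\eta m+2\Delta_n)|+|e'|\le\tfrac98\Delta_n.$$

**Case 1: $(i,j)=([\Psi_0],[\Psi_1])$.** The point is still the starting point, so $\eta m+2\Delta_n\ge\frac32\Delta_n$. Thus $e\ge|e'|$ and the second move dominates. Lines 4 and 5 add zero.

**Case 2: $(i,j)\ne([\Psi_0],[\Psi_1])$.** Now $m\le8\Delta_n-\Delta_{n-1}$, so $\eta m+2\Delta_n\le-5\Delta_n$. Thus $-e\ge|e'|$ and the identity dominates. Lines 4 and 5 undo lines 1 and 2.

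In both cases, every recursive call starts with coordinates bounded by $8\Delta_n+2\Delta_{n-1}\le4\Delta_{n-1}$. This proves the claim and shows that the run is legal. The final move removes $\Lambda$.

To compute instruction $t$, descend through at most $n$ levels of the recursion and evaluate at most one quantifier-free formula. If $\Gamma_0$ and $\Gamma_1$ translate $m$, then every move has $\lambda=\beta'=0$. ∎

**Proof of Theorem 2.** Membership is Theorem 1. For hardness, we reduce from the truth of closed prenex Boolean formulas, which is PSPACE-complete [11].

Given $\Psi$ with $n$ quantifiers, put $K=K_n\le21^n$ and $\eta=\eta(K)$. Apply Lemma 4 with $\Gamma_1$ adding $\Delta_n$ to $m$ and $\Gamma_0$ subtracting it. The program is scalar, and a circuit listing it can be built in polynomial time. Its run from $(0,0)$ ends with $m_K=\Delta_n$ if $\Psi$ is true and with $m_K=-\Delta_n$ otherwise.

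By Lemma 3 with $\iota=1$ and (1), the unique Player 1 strategy has breaking point at most $K$ exactly when $\Psi$ is true. Taking $\iota=-1$ reduces the complement to synthesis with $S_2=\emptyset$. This suffices because PSPACE is closed under complement. ∎

## D Two Disturbance Transitions (Section 6)

### D.1 Evaluating a Circuit by Folding

**Proof of Lemma 5.** Select $y_{2j-1}$ and $y_{2j}$ according to bits $X_j$ and $Y_j$. The selected sum minus $\sum_jf_j$ equals

$$\sum_{j=1}^RW_j\Big(2X_j+Y_j-\sum_{i\to j}(1-X_i)\Big)-W_{R+1}(1-X_R).$$

The coefficients of the $W_j$ are integers in $[-2,3]$, and $2^L\ge32$. So the expression vanishes exactly when every coefficient does. By induction on $j$, the first $R$ equations have a unique solution, in which $1-X_j$ is the value of gate $j$. The last equation says that gate $R$ has value 0. Thus $I$ is accepted exactly when $d_0=\sum_i\pm y_i/2$ for some choice of signs.

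Since $f_j\le2W_j/(2^L-1)$, each $y_i$ exceeds the sum of all later items. A signed sum of $y_i/2,\dots,y_{2R}/2$ therefore has the sign of its first term. The set of such sums is also symmetric about zero. It follows that $d_{i-1}$ is such a sum exactly when $d_i$ is a signed sum of $y_{i+1}/2,\dots,y_{2R}/2$.

Hence $I$ is accepted exactly when $d_{2R}=0$. Otherwise $d_{2R}$ is a nonzero multiple of $W_{R+1}/2$, so $d_{2R}^2\ge2g$.

Suppose stage $i$ starts at $(-d_{i-1}^2,\rho_{i-1}d_{i-1})$. Operations 1 and 2 lead to

$$\big(-d_{i-1}^2+y_i|d_{i-1}|,\ \rho_i|d_{i-1}|\big).$$

Operations 3 and 4 then lead to $(-d_i^2,\rho_id_i)$. So the final first coordinate is $g-d_{2R}^2$, as required.

The fold parameters are $(1/4,1/4)$ for odd $i$ and $(1/2,2^{2-L})$ for even $i$. Both pairs satisfy $a\ge b$ and $a+b\le5/8$.

The coefficient in operation 2 is at most $1/(2^L-1)\le\xi$. Moreover $\sum_iy_i\le2\xi$, $|d_i|\le\xi$ and $\rho_i\le4\xi$. Thus all other elementary coefficients and all coordinates are bounded by $4\xi^2\le\xi$. ∎

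### D.2 Shortening the Coefficients

**Proof of Theorem 3.** Membership is Theorem 1. For hardness it suffices to treat $r=2$, since unreachable disturbance transitions can be added. We turn the operations of Section 6.1 into a program.

*Step 1: Partial fractions.* Let $H=20R^2$ and $M=H^2$. The first $H$ primes $p_1,\dots,p_H$ are at most $M$, and their product $\Pi$ is at least $2^H$.

Suppose operation $j$ is elementary with coefficient $c$. Put

$$A=\lfloor c\Pi/\xi\rfloor,\qquad\hat c=\xi A/\Pi.$$

Then $|A|\le\Pi$ and $|c-\hat c|\le2^{-H}$. Let $b_i\in\{0,\dots,p_i-1\}$ satisfy $b_i\Pi/p_i\equiv A\pmod{p_i}$. By the Chinese remainder theorem,

$$\frac A\Pi=b_0+\sum_{i=1}^H\frac{b_i}{p_i}$$

for an integer $b_0$ with $|b_0|\le H+1\le M$. Consequently,

$$\hat c=\sum_{s=\pm1}\ \sum_{q=1}^M\ \sum_{l=1}^M\chi(I,L,j,s,q,l)\,\frac{s\xi}q. \tag{8}$$

Here $\chi=1$ if $q=1$ and $l\le sb_0$, or if $s=1$, $q=p_i$ and $l\le b_i$ for some $i$. Otherwise $\chi=0$.

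*Step 2: Deciding $\chi$.* For $5\le L\le R$, the arguments of $\chi$ have length polynomial in $|I|$. All numbers above have at most exponentially many bits. The wires, the $W_j$ and the primes can be enumerated in polynomial space.

From these lists, a constant number of stages of iterated addition, iterated multiplication and integer division produces $c$, $\Pi$ and $A$. Each $b_i$ with $i\ge1$ can be found by trying all residues, and $b_0=(A-\sum_ib_i\Pi/p_i)/\Pi$. These arithmetic operations take logarithmic space in the length of their operands [7]. Hence $\chi$ is decidable in polynomial space.

By PSPACE-completeness of quantified Boolean formulas, each argument tuple can be mapped in polynomial time to a closed prenex formula with truth value $\chi$. We pad these formulas to a common number $n=\mathrm{poly}(|I|)$ of quantifiers. The same $n$ works for every $L\le R$.

*Step 3: Choosing $L$.* Put $K=2JM^2K_n$ and $\eta=\eta(K)$. Neither depends on $L$. Choose the least $L\ge5$ with

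$$M^2\xi=M^22^{1-L}\le\Delta_n.$$

This $L$ is polynomial in $|I|$. So $L\le2^{|I|}\le R$ for all but finitely many inputs, which we handle directly.

*Step 4: The program.* Replace each operation by a block of $2M^2K_n$ instructions. A fold is padded with identity moves. For an elementary operation, use Lemma 4 once for each term of (8). Take $\Gamma_0$ to be the identity, and take $\Gamma_1$ to be the elementary map of the same kind as the operation, with coefficient $s\xi/q$.

Coefficients add when elementary maps of one kind are composed. So the block applies the operation with coefficient $\hat c$, provided that each call starts in the domain of Lemma 4. Every instruction is computable in polynomial time, so we can build a circuit listing the program.

*Step 5: Legality and error.* We argue by induction over the blocks. Each exact operation is 2-Lipschitz in the maximum norm. On $[-1,1]^2$, replacing $c$ by $\hat c$ changes its result by at most $2^{-H}$. After $j$ blocks, the distance from the exact point is therefore at most

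$$(2^j-1)2^{-H}<2^{J-H}<2^{-2R(R+1)-3}\le g\le\xi.$$

By Lemma 5, the next block starts with coordinates bounded by $2\xi$. Between its calls to Lemma 4, the coordinates are bounded by $2\xi+2M^2\xi\le4\Delta_n$. So all calls start in their domain, which completes the induction and shows that the run is legal.

The final error is less than $g$. By Lemma 5, $m_K>0$ if $I$ is accepted and $m_K<0$ otherwise. Lemma 3 with $\iota=1$, together with (1), now proves hardness of evaluation and hence of synthesis. Since EXPTIME is closed under complement, taking $\iota=-1$ proves hardness of synthesis with $S_2=\emptyset$. ∎
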